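\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\err}{\operatorname{err}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title[A locality threshold for the inverse Ising problem]{Beyond factorizable models: the locality threshold of the inverse Ising problem at large degree or girth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
I study whether the couplings of an Ising model depend locally on its magnetizations and edge correlations when the model does not factorize. The models have $N$ spins, degree at most $\Delta$, bounded fields and arbitrary interactions $|J_{ij}|\le\beta$. The relevant parameter is $\lambda=(\Delta-1)\tanh\beta$. If $\lambda<1$, and either $\Delta$ or the girth exceeds a constant depending only on $\lambda$, the inverse Fisher information has exponentially localized rows with absolute sums bounded uniformly in $N$. If $\lambda>1$, for every $\Delta\ge3$ and every girth the worst-case row sum is of order $\sqrt N$, the largest possible. In the remaining cases with $\lambda<1$ I obtain only the bound $N^{1/2-c}$. The main tool for graphs with short loops is a maximum principle, which also proves entrywise stability for diagonally dominant Gaussian models of bounded degree. As an application, the exact maximum likelihood solution on a known graph needs $O(\log N)$ samples in the local regime, and order $N$ samples in the worst case when $\lambda>1$.
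\end{abstract}
\maketitle

\section{Introduction}
Pairwise maximum entropy models are widely used to infer interactions among neurons, residues or genes \cite{NZB}. One looks for the couplings of an Ising model which reproduce a set of measured averages. A coupling obtained in this way is easy to interpret only if it does not depend appreciably on measurements taken in remote parts of the system. Cocco and Monasson \cite{CM} call such inverse problems \emph{well-conditioned}. They argue that the response of the couplings to the data, given by the inverse Fisher information $\chi^{-1}$, is often short-ranged even when the correlations are not. Mastromatteo \cite{Mas} shows that $\chi^{-1}$ is sparse when the distribution factorizes over small clusters, as it does on a tree (see also \cite{LW}). He regards this as an instance of a general tendency of inverse problems to be more local than direct ones.

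Less is known without factorization. For bounded degree and bounded couplings, $\chi^{-1}$ is bounded in the Euclidean norm \cite{AAKS}, but this allows many small, distant errors to accumulate on one coupling. To exclude that, one has to bound the absolute row sums of $\chi^{-1}$. To my knowledge such bounds, uniform over graphs, have been obtained only by expansions at sufficiently high temperature \cite{HKT}. On lattices the decay of $\chi$ can be transferred to $\chi^{-1}$ by the Combes--Thomas argument \cite{CT}. On a general network this is not enough, since the resulting decay can be slower than the growth of the volume.

In this work I locate the boundary of the local regime, for disordered and frustrated models, whenever the degree bound or the girth is large enough. It is the uniqueness threshold of the regular tree, $\lambda=1$. Below it the inverse problem is local. Above it there are models in which a change of order $N^{-1/2}$ in the other observables moves a coupling by a finite amount.

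The transition has a statistical consequence. Estimators which use whole configurations, such as pseudo-likelihood and interaction screening, need only $O(\log N)$ samples at every fixed temperature \cite{BMS,LVMC}. Exact moment matching is known to be computationally hard in general \cite{Mon}, but is commonly taken as the standard of accuracy. I show that for $\lambda>1$ it can need order $N$ samples, even when the graph is given. The mechanism is a bias of the type found by Neyman and Scott \cite{NS}. Low-temperature failures of approximate algorithms were found in \cite{BM}, small-sample biases of pseudo-likelihood were studied in \cite{Klo}, and exponential families of growing dimension in \cite{Por}.

Section \ref{sec:Inv} gives the setting and the main theorem. Section \ref{sec:Local} proves locality, and section \ref{sec:NonLocal} constructs the non-local models. Section \ref{sec:Appl} deals with sampling errors, and section \ref{sec:Concl} with what remains open. Two auxiliary lemmas are proved in the appendices.

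\section{The inverse problem\label{sec:Inv}}
Let $(V,E)$ be a finite simple graph, and let $\partial i$ be the set of neighbors of $i$. For $s\in\{-1,1\}^V$ put
\beq
p_g(s)=\frac1{Z(g)}\exp\Big(\sum_{i\in V}h_is_i+\sum_{ij\in E}J_{ij}s_is_j\Big)=\frac{e^{g\cdot\phi(s)}}{Z(g)} .
\eeq
The $M=|V|+|E|$ couplings $g=(h,J)$ are conjugate to the potentials $\phi_i=s_i$ and $\phi_{ij}=s_is_j$. Given $\bar\phi\in\mathbb R^M$, the \emph{solution of the inverse problem} is the vector $g^\star$, unique if it exists, with $\av{\phi}_{g^\star}=\bar\phi$. If $\bar\phi$ is an empirical average, $g^\star$ is the maximum likelihood estimator. The Fisher information and its inverse are the two response functions
\beq
\chi_{\mu\nu}=\Cov(\phi_\mu,\phi_\nu)=\frac{\partial\av{\phi_\mu}}{\partial g_\nu},\qquad \chi^{-1}_{\mu\nu}=\frac{\partial g^\star_\mu}{\partial\bar\phi_\nu}.
\eeq
For a matrix $A$ I write $\|A\|=\max_\mu\sum_\nu|A_{\mu\nu}|$. The distance $d(\mu,\nu)$ is taken in the graph on $V\cup E$ which joins each edge to its endpoints. Different connected components decouple and are left out of sums weighted by $d$.

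Fix $\Delta\ge3$, $\ell\ge3$ and $\beta>0$. Let $\mathcal M$ be the class of models with degree at most $\Delta$, no cycle shorter than $\ell$, $|J_{ij}|\le\beta$ and $|h_i|\le1$. For $\ell=3$ there is no restriction on cycles. Set
\beq
t=\tanh\beta,\qquad\lambda=(\Delta-1)t .
\eeq
For $N\ge2$, let $\Lambda(N)$ be the supremum of $\|\chi^{-1}\|$ over the models in $\mathcal M$ with at most $N$ spins. Unless otherwise stated, $a,c,C$ denote positive constants which depend only on $\Delta,\ell,\beta$ and may change from line to line.

\begin{theorem}\label{thm:Main}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\lambda<1$ there is $K(\lambda)$ such that, if $\Delta+\ell\ge K(\lambda)$, every model in $\mathcal M$ satisfies
\beq\label{eq:Local}
\sum_\nu e^{a\,d(\mu,\nu)}|\chi^{-1}_{\mu\nu}|\le C\qquad\text{for all }\mu .
\eeq
Moreover, if $\|\bar\phi-\av\phi_g\|_\infty\le c$, then $g^\star$ exists and
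\beq\label{eq:Lip}
|g^\star_\mu-g_\mu|\le C\max_\nu e^{-a\,d(\mu,\nu)}|\bar\phi_\nu-\av{\phi_\nu}_g| .
\eeq
\item[(b)] If $\lambda<1$, then $\Lambda(N)\le CN^{1/2-c}$ for all $\Delta$ and $\ell$.
\item[(c)] If $\lambda>1$, then $c\sqrt N\le\Lambda(N)\le C\sqrt N$ for all $\Delta$ and $\ell$.
\end{enumerate}
\end{theorem}

Thus, for each $\lambda\ne1$ and all but finitely many pairs $(\Delta,\ell)$, the inverse problem is uniformly local exactly when $\lambda<1$.

The following Euclidean stability will be used throughout. It is essentially known (cf.\ \cite{AAKS}), and I include the proof.

\begin{lemma}\label{lem:Convex}
For every $b>0$ there is $c_0=c_0(\Delta,b)>0$ such that $\chi(g)\ge c_0I$ whenever $\|g\|_\infty\le b+1$. If $\|g\|_\infty\le b$ and $\delta=\|\bar\phi-\av\phi_g\|_2<c_0/2$, then $g^\star$ exists and
\[
\|g^\star-g\|_2\le\delta/c_0,\qquad\|p_{g^\star}-p_g\|_{TV}\le\delta/\sqrt{c_0}.
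\]
\end{lemma}

\begin{proof}
Split $V$ into $\Delta+1$ independent sets, and let $W$ be one of them. Given the other spins, those in $W$ are independent and have variance at least $c$. Every configuration of $\partial i$ has probability at least $c$. Hence
\[
\operatorname{Var}(v\cdot\phi)\ge c\sum_{i\in W}\Big\langle\Big(v_i+\sum_{j\in\partial i}v_{ij}s_j\Big)^2\Big\rangle\ge c'\sum_{i\in W}\Big(v_i^2+\sum_{j\in\partial i}v_{ij}^2\Big).
\]
Averaging over $W$ gives the first claim. The convex function $g'\mapsto\log Z(g')-g'\cdot\bar\phi$ is then larger on the unit sphere around $g$ than at $g$, so it has a minimum $g^\star$ inside. Writing $D$ for the relative entropy,
\[
c_0\|g^\star-g\|_2^2\le(g^\star-g)\cdot(\bar\phi-\av\phi_g)=D(p_{g^\star}\|p_g)+D(p_g\|p_{g^\star}).
\]
The Cauchy--Schwarz and Pinsker inequalities conclude the proof.
\end{proof}

In particular $\|\chi^{-1}\|\le\sqrt M/c_0$ at every temperature, which is the upper bound in theorem \ref{thm:Main}(c).

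\section{Local models\label{sec:Local}}
In this section $\lambda<1$, and I allow $|h_i|\le2$. The plan is to compare $\chi$ with the Fisher information of a tree when $\ell$ is large, and with that of a Gaussian model when $\Delta$ is large.

Write $m_i=\av{s_i}=\tanh u_i$. For an edge $ij$ and signs $\tau\in\{-1,1\}^{\partial i\setminus j}$, remove the vertex $i$ and add $\tau_kJ_{ik}$ to the field of each $k\in\partial i\setminus j$. Denote the magnetization of $j$ in this model by $\tanh u^\tau_{j\to i}$. For constant $\tau\equiv\sigma$ one has
\beq\label{eq:Cond}
\av{s_j\,|\,s_i=\sigma}=\tanh(\sigma J_{ij}+u^\sigma_{j\to i}).
\eeq
Reverse the value of $s_i$ seen by its neighbors one neighbor at a time. The ratio $p(s_i=1)/p(s_i=-1)$ then telescopes into the identity of Weitz \cite{Wei},
\beq\label{eq:Weitz}
u_i=h_i+\sum_{j\in\partial i}f\big(J_{ij},u^{\tau(j)}_{j\to i}\big),\qquad f(J,u)=\frac12\log\frac{\cosh(u+J)}{\cosh(u-J)},
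\eeq
where $\tau(j)_k=1$ for $k<j$ and $\tau(j)_k=-1$ for $k>j$.

Put $D_i=\partial/\partial h_i$ and $D_{ij}=t\,\partial/\partial J_{ij}$. For a function $F$ of the couplings define
\[
|F|_0=|F|,\qquad|F|_1=\sum_\mu|D_\mu F|,\qquad|F|_2=\sum_{\mu,\nu}|D_\mu D_\nu F| .
\]

\begin{lemma}\label{lem:Cavity}
There are $a_0,C>0$, depending only on $\lambda$, such that each of the functions $u=u_i$ and $u=u^\tau_{j\to i}$ satisfies
\beq\label{eq:CavBound}
\sum_\mu e^{a_0d(i,\mu)}|D_\mu u|+|u|_2\le C,
\eeq
and such that for all $\tau,\tau'$ and $k=0,1,2$,
\beq\label{eq:CavDiff}
|u^\tau_{j\to i}-u^{\tau'}_{j\to i}|_k\le Ct\lambda^{\ell/2}.
\eeq
\end{lemma}

The proof is in appendix \ref{app:Cavity}. Bounding first derivatives through \eqref{eq:Weitz} is a familiar technique \cite{CLV}. By \eqref{eq:Cond} and \eqref{eq:CavBound}, the direct problem is local:
\beq\label{eq:Direct}
\sum_\nu e^{a_0d(\mu,\nu)}|\chi_{\mu\nu}|+\sum_{\nu,\rho}|\kappa_{\mu\nu\rho}|\le C(\Delta,\lambda),\qquad\kappa_{\mu\nu\rho}=\frac{\partial^3\log Z}{\partial g_\mu\partial g_\nu\partial g_\rho}.
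\eeq

\subsection{Tree-like graphs\label{sec:Tree}}
Here constants depend on $\Delta$ and $\lambda$, but not on $\ell$. The averages $\av\phi$ determine each edge marginal, which I write as
\[
p_{ij}(s_i,s_j)\propto\exp(J^B_{ij}s_is_j+b_{ij}s_i+b_{ji}s_j).
\]
The solution of the inverse problem on a tree \cite{Mas} is the map $B:\av\phi\mapsto(h^B,J^B)$, with $h^B_i=\sum_{j\in\partial i}b_{ij}+(1-|\partial i|)u_i$. It is defined on any graph. Its Jacobian satisfies $\|B'\|\le C$, because the edge marginals are bounded below.

Summing $p_{ij}$ over $s_j$ gives $u_i=b_{ij}+f(J^B_{ij},b_{ji})$. Together with \eqref{eq:Cond} and \eqref{eq:Weitz}, this yields
\begin{gather*}
J^B_{ij}-J_{ij}=\tfrac12(u^+_{j\to i}-u^-_{j\to i}),\qquad b_{ji}=\tfrac12(u^+_{j\to i}+u^-_{j\to i}),\\
h^B_i-h_i=\sum_{j\in\partial i}\Big[f\big(J_{ij},u^{\tau(j)}_{j\to i}\big)-f(J^B_{ij},b_{ji})\Big].
\end{gather*}
The first and second derivatives of $f$ are bounded. By lemma \ref{lem:Cavity}, every component of $B(\av\phi_g)-g$ therefore has $|\cdot|_1\le C\lambda^{\ell/2}$. In other words, $\|B'\chi-I\|\le C\lambda^{\ell/2}$. For $\ell\ge\ell_0(\Delta,\lambda)$ this is at most $1/2$, and then
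\beq\label{eq:TreeBound}
\|\chi^{-1}\|\le2\|B'\|\le C .
\eeq

\subsection{Gaussian models\label{sec:Gauss}}
With many short loops, the corrections to the tree formula need not be small, even as $\Delta\to\infty$. They are captured by a Gaussian model with precision matrix $Q$, whose Fisher information is proportional to the restriction of $Q^{-1}\otimes Q^{-1}$ to the fitted entries. The inverse of this restriction has no simple formula in general. It can nevertheless be controlled by a maximum principle.

\begin{theorem}\label{thm:Gauss}
Let $Q$ be symmetric, with $\|Q\|\le L$ and $Q_{ii}-\sum_{j\ne i}|Q_{ij}|\ge\epsilon>0$ for all $i$. Let $Q'$ be symmetric with eigenvalues in $(0,L]$. Let $S\subseteq V\times V$ have at most $k$ elements in each row. Then every matrix $v$ supported on $S$ satisfies
\beq\label{eq:Gauss}
\max_{(i,j)\in S}|v_{ij}|\le\frac{L^3\sqrt k}{\epsilon}\max_{(i,j)\in S}\big|(Q^{-1}v\,Q'^{-1})_{ij}\big| .
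\eeq
\end{theorem}

\begin{proof}
Let $\delta$ be the maximum on the right. Put $X=Q^{-1}v\,Q'^{-1/2}$ and $Y=QX=v\,Q'^{-1/2}$, and denote rows by $X_i,Y_i,v_i$. Choose $o$ maximizing $\|X_o\|_2$, and call this maximum $x$. For every $i$ one has $\|Y_i\|_2\le Lx$, hence $\|v_i\|_2\le L^{3/2}x$. Diagonal dominance and the choice of $o$ give $Y_o\cdot X_o\ge\epsilon x^2$. On the other hand
\[
Y_o\cdot X_o=\sum_jv_{oj}\,(Q^{-1}v\,Q'^{-1})_{oj}\le\sqrt k\,\|v_o\|_2\,\delta\le\sqrt k\,L^{3/2}x\,\delta ,
\]
because only entries in $S$ occur in the sum. Thus $x\le\sqrt kL^{3/2}\delta/\epsilon$, and \eqref{eq:Gauss} follows.
\end{proof}

For $v=Q'-Q$ one has $Q^{-1}vQ'^{-1}=Q^{-1}-Q'^{-1}$. So two such Gaussian models on a graph of bounded degree, whose variances and edge covariances agree within $\delta$, have couplings which agree within $C\delta$, whatever their size. For $Q'=Q$ the theorem bounds the quantity $\kappa_{\Gamma^*}$ which enters the analysis of the graphical lasso in \cite{RWRY} as a parameter.

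\subsection{Highly connected graphs\label{sec:Dense}}
Here constants depend only on $\lambda$, and cycles are unrestricted. As $\Delta\to\infty$ at fixed $\lambda$, one has $t=O(1/\Delta)$ and $\Delta\beta\to\lambda$. I take $\Delta$ so large that $\Delta\beta\le(1+\lambda)/2$.

Replace the potentials by $s_i-m_i$ and $(s_i-m_i)(s_j-m_j)$. Their covariance is $\tilde\chi=R\chi R^{\mathsf T}$, where $R$ is triangular and $\|R\|,\|R^{\mathsf T}\|\le1+\Delta$. It is thus enough to bound $\|\tilde\chi^{-1}\|$. The blocks of $\tilde\chi$ are $\tilde\chi_{VV}=G$, with $G_{ij}=\Cov(s_i,s_j)$, and
\[
\tilde\chi_{ij,k}=\frac{\partial G_{ij}}{\partial h_k}=\frac{\partial^2m_k}{\partial h_i\partial h_j},\qquad
\tilde\chi_{ij,kl}=\mathcal F(G)_{ij,kl}+\frac{\partial^2G_{ij}}{\partial h_k\partial h_l},
\]
where $\mathcal F(G)_{ij,kl}=G_{ik}G_{jl}+G_{il}G_{jk}$. For an edge $ij$, equation \eqref{eq:Cond} gives
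\[
G_{ij}=\tfrac12(1-m_i^2)\big[\tanh(J_{ij}+u^+_{j\to i})-\tanh(-J_{ij}+u^-_{j\to i})\big].
\]
By lemma \ref{lem:Cavity}, both arguments have bounded $|\cdot|_1$ and $|\cdot|_2$, and their difference is $O(t)$ in all three seminorms. Hence $|G_{ij}|_1+|G_{ij}|_2\le Ct$. Also $|m_k|_1+|m_k|_2\le C$. It follows that
\beq\label{eq:Blocks}
\|G\|+\|\tilde\chi_{VE}\|\le C,\qquad\|\tilde\chi_{EV}\|+\|\tilde\chi_{EE}-\mathcal F(G)\|\le Ct .
\eeq

Next I compare $G$ with its mean-field value. The magnetization $m_j$ is the average of \eqref{eq:Cond} with weights $(1+\sigma m_i)/2$, so lemma \ref{lem:Cavity} gives $|m_j-\tanh u^\tau_{j\to i}|_1\le Ct$ for every $\tau$. Moreover $\partial_u[f(J,u)-J\tanh u]=O(J^2)$. Therefore
\[
\sum_k\Big|\frac{\partial}{\partial h_k}\Big[f\big(J_{ij},u^{\tau(j)}_{j\to i}\big)-J_{ij}m_j\Big]\Big|\le Ct^2 .
\]
Differentiating \eqref{eq:Weitz} and summing this estimate over $j\in\partial i$, one finds
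\[
\|QG-I\|\le Ct,\qquad Q=\operatorname{diag}\Big(\frac1{1-m_i^2}\Big)-J .
\]
Since $|u_i|\le3$, the matrix $Q$ satisfies the assumptions of theorem \ref{thm:Gauss} with $\epsilon=(1-\lambda)/2$ and $L=1+\cosh^23$. Diagonal dominance gives $\|Q^{-1}\|\le1/\epsilon$. So $\|G-Q^{-1}\|\le Ct$, and $\|G^{-1}\|\le2L$ for large $\Delta$. By \eqref{eq:Blocks}, the Schur complement of $G$ satisfies
\[
\big\|\tilde\chi_{EE}-\tilde\chi_{EV}G^{-1}\tilde\chi_{VE}-\mathcal F(Q^{-1})\big\|\le Ct .
\]

Identify vectors indexed by $E$ with symmetric matrices $v$ supported on the edges. Then $\mathcal F(Q^{-1})$ maps $v$ to the restriction of $Q^{-1}vQ^{-1}$ to the edges. Theorem \ref{thm:Gauss} gives $\|\mathcal F(Q^{-1})^{-1}\|\le C\sqrt\Delta$. Since $t\sqrt\Delta\to0$, the inverse of the Schur complement obeys the same bound, up to a factor $2$, for $\Delta\ge\Delta_0(\lambda)$. Block inversion now gives $\|\tilde\chi^{-1}\|\le C\sqrt\Delta$, and so
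\beq\label{eq:DenseBound}
\|\chi^{-1}\|\le C\Delta^{5/2}.
\eeq

\subsection{Proof of theorem \ref{thm:Main}(a) and (b)}
Put $\lambda'=(1+\lambda)/2$. Let $\mathcal M'\supset\mathcal M$ be the class on the same graphs with $(\Delta-1)\tanh|J_{ij}|\le\lambda'$ and $|h_i|\le2$. It contains a neighborhood of $\mathcal M$ of radius $c$ in the sup norm. Define
\[
K(\lambda)=\Delta_0(\lambda')+\max_{3\le\Delta\le\Delta_0(\lambda')}\ell_0(\Delta,\lambda').
\]
If $\Delta+\ell\ge K(\lambda)$, then \eqref{eq:TreeBound} or \eqref{eq:DenseBound} applies, and $\|\chi^{-1}\|\le C$ throughout $\mathcal M'$.

The exponential weight is added as in \cite{CT}. Assume the graph connected, fix $\mu$, and let $\chi^{(a)}_{\nu\rho}=e^{ad(\mu,\nu)}\chi_{\nu\rho}e^{-ad(\mu,\rho)}$. By \eqref{eq:Direct}, the absolute row and column sums of $\chi^{(a)}-\chi$ are $O(a)$. Hence a bound on $\chi^{-1}$ as an operator on $l^1$, or on $l^2$, passes to $(\chi^{(a)})^{-1}$ for small $a$. Column $\mu$ of this matrix has entries $e^{ad(\mu,\nu)}\chi^{-1}_{\nu\mu}$. The $l^1$ case proves \eqref{eq:Local} throughout $\mathcal M'$.

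To obtain \eqref{eq:Lip}, solve $dg(x)/dx=\chi^{-1}(g(x))\,(\bar\phi-\av\phi_g)$ with $g(0)=g$. If $\|\bar\phi-\av\phi_g\|_\infty\le c$, the solution stays in $\mathcal M'$ up to $x=1$. The averages move along a straight line, so $g(1)=g^\star$. Integrating \eqref{eq:Local} along this path proves (a).

By lemma \ref{lem:Convex}, the $l^2$ case needs no condition on $\Delta$ and $\ell$. It gives $\sum_\nu e^{2ad(\mu,\nu)}|\chi^{-1}_{\mu\nu}|^2\le C$. Splitting the row at distance $r$, one finds $\sum_\nu|\chi^{-1}_{\mu\nu}|\le C(\Delta^{r/2}+e^{-ar}\sqrt N)$. The choice $\Delta^r=\sqrt N$ proves (b). \qed

\section{A non-local model\label{sec:NonLocal}}
Now let $\lambda>1$. The idea is to join two ordered ferromagnets by one edge and by many channels which carry no interaction. A small error in a channel produces an interaction of second order. Because of long-range order these interactions add up, and the fit has to cancel their sum on the joining edge.

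Fix $\beta_0<\beta$ such that $t_0=\tanh\beta_0$ satisfies $(\Delta-1)t_0>1$. The following lemma is proved in appendix \ref{app:Core}.

\begin{lemma}\label{lem:Core}
For every large even $n$ there is a graph $H$ with $n$ vertices, degree at most $\Delta$ and girth at least $\ell$, with the following property. It contains a vertex $o$ and a set $P$ of at least $cn$ other vertices, all these vertices having degree at most $\Delta-1$, such that $\alpha_k=\av{s_os_k}_H\ge c$ for $k\in P$. The average is taken with zero fields and all interactions equal to $\beta_0$.
\end{lemma}

\subsection{Construction}
A \emph{link} is a cycle of length $2\ell$ with two pendant edges attached at opposite vertices. The free ends of these edges are its terminals. The fields vanish, one edge of the cycle has interaction $-\beta_0$, and all other edges have $\beta_0$. The two halves of the cycle cancel, so the terminal spins $\sigma,\sigma'$ of an isolated link are independent and uniform.

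Let $\phi^L$ be the vector of edge potentials of a link, $\chi_L$ its covariance, and $\gamma=\Cov(\phi^L,\sigma\sigma')$. Changing one interaction on the cycle destroys the cancellation to first order, so $\gamma\ne0$. Since $\sigma\sigma'$ has variance one, $\theta=\gamma\cdot\chi_L^{-1}\gamma$ lies in $(0,1]$. By spin-flip symmetry,
\beq\label{eq:Link}
\av{\phi^L\,|\,\sigma,\sigma'}=\av{\phi^L}+\gamma\,\sigma\sigma' .
\eeq

Take two copies $H,H'$, and join $o$ to $o'$ by an edge with interaction $\beta_0$, called the \emph{bridge}. For each $k\in P$ add a \emph{channel}, made of a new vertex $z_k$, a link from $k$ to $z_k$ and a link from $k'$ to $z_k$. The vertices $k,k'$ are the ends of the channel, and the others form its interior. Every new cycle lies within a link or crosses a whole channel. The resulting model $p=p_g$ is therefore in $\mathcal M$, and it has at most $Cn$ spins.

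Summing over the interior of a channel gives a constant. Hence
\[
\av{s_k\,|\,s_o,s_{o'}}=\alpha_ks_o,\qquad\rho_k:=\av{s_ks_{k'}}=t_0\alpha_k^2,
\]
and $s_{z_k}$ is uniform given the ends. Let $\phi^k$ be the vector of edge potentials of channel $k$. By \eqref{eq:Link},
\beq\label{eq:Channel}
\av{\phi^k\,|\,s_k,s_{k'}}=\av{\phi^k},\qquad
\Sigma_k:=\Cov(\phi^k)=\begin{pmatrix}\chi_L&\rho_k\gamma\gamma^{\mathsf T}\\ \rho_k\gamma\gamma^{\mathsf T}&\chi_L\end{pmatrix}.
\eeq
Lemma \ref{lem:Convex} gives $\Sigma_k\ge cI$.

\subsection{Solution on the bridge}
Given $\bar\phi$, let $\xi_k$ be the restriction of $\bar\phi-\av\phi$ to the edges of channel $k$, and put
\[
U_k=(\gamma,0)\cdot\Sigma_k^{-1}\xi_k,\qquad U'_k=(0,\gamma)\cdot\Sigma_k^{-1}\xi_k .
\]
Let $J^B_{oo'}(\bar\phi)$ be the tree formula of section \ref{sec:Tree}. It involves only $\bar\phi_o,\bar\phi_{o'},\bar\phi_{oo'}$, and it equals $\beta_0$ at $\bar\phi=\av\phi$.

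\begin{lemma}\label{lem:Bridge}
If $\|\bar\phi-\av\phi\|_2^2\le\eta\le c$, then, uniformly in $n$,
\beq\label{eq:Bridge}
J^\star_{oo'}=J^B_{oo'}(\bar\phi)-\sum_{k\in P}\alpha_k^2\,U_kU'_k+O(\eta^{3/2}).
\eeq
\end{lemma}

\begin{proof}
Put $p^\star=p_{g^\star}$. By lemma \ref{lem:Convex}, both $\|g^\star-g\|_2$ and $\|p^\star-p\|_{TV}$ are $O(\sqrt\eta)$. Let $y_k$ be the restriction of $g^\star-g$ to the edges and interior vertices of channel $k$, and $y_k^E$ its edge part. With $|\cdot|$ the Euclidean norm, $\sum_k|y_k|^2\le C\eta$.

First I determine $y_k^E$. Given its ends, a channel is a system of bounded size, so \eqref{eq:Channel} gives
\[
\av{\phi^k\,|\,s_k,s_{k'}}_{g^\star}=\av{\phi^k}+\Cov_g(\phi^k,y_k\cdot\phi\,|\,s_k,s_{k'})+O(|y_k|^2).
\]
Average this under $p^\star$. In the covariance term, replacing $p^\star$ by $p$ costs $O(\sqrt\eta\,|y_k|)$. That term then averages to $\Sigma_ky_k^E$, because the conditional mean of $\phi^k$ is constant and edge potentials are uncorrelated with spins. Thus
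\beq\label{eq:yk}
y_k^E=\Sigma_k^{-1}\xi_k+O(\sqrt\eta\,|y_k|).
\eeq

Next I sum over the interior of the channel, with couplings $g^\star$. The first link leaves one-body terms of size $O(|y_k|)$ and an interaction $w$ between $s_k$ and $s_{z_k}$. By \eqref{eq:Link}, $w=(\gamma,0)\cdot y_k^E+O(|y_k|^2)$. The fields do not enter at first order, by symmetry. The second link leaves in the same way $w'=(0,\gamma)\cdot y^E_k+O(|y_k|^2)$. The sum over $s_{z_k}$ gives $2\cosh(h+ws_k+w's_{k'})$ with $h=O(|y_k|)$. The coefficient of $s_ks_{k'}$ in its logarithm is, by \eqref{eq:yk},
\beq\label{eq:Kk}
K_k=ww'+O(|y_k|^4)=U_kU'_k+O(\sqrt\eta\,|y_k|^2).
\eeq
In particular $\sum_k|K_k|\le C\eta$.

The marginal of $p^\star$ on $H\cup H'$ is now proportional to
\[
q(s_H)\,q'(s_{H'})\exp(J^\star_{oo'}s_os_{o'}+W),\qquad W=\sum_kK_ks_ks_{k'},
\]
for some probability measures $q,q'$. Condition on $s_o=\sigma$, $s_{o'}=\sigma'$, an event of $p$-probability at least $c$. Since $|W|\le C\eta$, the conditioned measures $q\otimes q'$ and $p^\star$ are within $O(\eta)$ in total variation. Both are therefore within $O(\sqrt\eta)$ of the conditioned $p$. So $\av{s_k|\sigma}_q=\alpha_k\sigma+O(\sqrt\eta)$ uniformly in $k$, and likewise for $q'$. By independence,
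\[
\log\av{e^W\,|\,\sigma,\sigma'}_{q\otimes q'}=\av{W\,|\,\sigma,\sigma'}_{q\otimes q'}+O(\eta^2)=\sigma\sigma'\sum_kK_k\alpha_k^2+O(\eta^{3/2}).
\]
The coefficient of $\sigma\sigma'$ in $\log p^\star_{oo'}(\sigma,\sigma')$ is thus $J^\star_{oo'}+\sum_kK_k\alpha_k^2+O(\eta^{3/2})$. It also equals $J^B_{oo'}(\bar\phi)$, because $p^\star$ reproduces $\bar\phi$. Inserting \eqref{eq:Kk} proves the lemma.
\end{proof}

\begin{proof}[Proof of the lower bound in theorem \ref{thm:Main}(c)]
Take $\xi_k=c\sqrt{\eta/n}\;\Sigma_k(\gamma,\gamma)$, with $c$ so small that $\sum_k|\xi_k|^2\le\eta$. Leave all other observables at their true values. Then $\|\bar\phi-\av\phi\|_\infty\le C/\sqrt n$, while \eqref{eq:Bridge} gives $\beta_0-J^\star_{oo'}\ge c\eta-C\eta^{3/2}$. Fix $\eta$ so small that this is positive. For small $\eta$, lemma \ref{lem:Convex} also keeps the solution in $\mathcal M$ along the segment from $\av\phi$ to $\bar\phi$. By the mean value theorem, $\|\chi^{-1}\|\ge c\sqrt n$ at some point of this segment. Now take $n$ proportional to $N$. Bounded values of $N$ are covered by a single free spin.
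\end{proof}

\section{Applications to sampling errors\label{sec:Appl}}
Let $\bar\phi$ be the average of $\phi$ over $T$ independent samples from $p_g$. I write $\mathbb P$ and $\mathbb E$ for the law of the samples. Let $\err(N,T)\in[0,\infty]$ be the smallest $x$ such that $\mathbb P(\|g^\star-g\|_\infty\le x)\ge3/4$ for every model in $\mathcal M$ with at most $N$ spins. The error counts as infinite if $g^\star$ does not exist.

\begin{theorem}\label{thm:Sample}
\leavevmode
\begin{enumerate}
\item[(a)] If $\lambda<1$ and $\Delta+\ell\ge K(\lambda)$, then $\err(N,T)\le C\sqrt{(\log N)/T}$ for $T\ge C\log N$.
\item[(b)] If $\lambda<1$, then for all $\Delta,\ell$ and $T\ge C\sqrt N$,
\[
\err(N,T)\le C\big(\sqrt{(\log N)/T}+\sqrt N/T\big).
\]
\item[(c)] If $\lambda>1$, then $\err(N,T)\ge c\min(1,N/T)$ for all $\Delta,\ell$ and $T$. For $T\ge CN\log N$ one has, up to constant factors,
\[
\err(N,T)\asymp\sqrt{(\log N)/T}+N/T .
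\]
\end{enumerate}
\end{theorem}

Since $\mathbb E\|\bar\phi-\av\phi\|_2^2\le M/T$, lemma \ref{lem:Convex} also gives $\err\le C\sqrt{N/T}$ for $T\ge CN$. So, for every degree and girth, the number of samples needed for a fixed small accuracy is $O(\sqrt N)$ below the threshold and of order $N$ above it.

The loss is due to the estimator. For $\Gamma=\{i\}\cup\partial i$, the coefficients of $s_i$ and $s_is_j$ in the logarithm of the marginal $p_\Gamma$ are exactly $h_i$ and $J_{ij}$. Reading them off the empirical marginals gives error $C\sqrt{(\log N)/T}$ for $T\ge C\log N$ at every temperature, by Hoeffding's inequality (cf.\ \cite{BMS}). Notice also that $\chi^{-1}_{\mu\mu}\le C$. Thus for $\lambda>1$ the usual error bar $(\chi^{-1}_{\mu\mu}/T)^{1/2}$ can be too small by an unbounded factor whenever $1\ll T\ll N^2$.

In the proofs, ``with high probability'' means with probability at least $0.99$, which is arranged by enlarging constants. I write $v=\chi^{-1}(\bar\phi-\av\phi)$ for the linear approximation to $g^\star-g$.

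\subsection{Below the threshold}
Part (a) follows from \eqref{eq:Lip} and Hoeffding's inequality.

For (b), let $e$ be row $\mu$ of $\chi^{-1}$, so that $\|e\|_2\le C$. Then $v_\mu$ is the empirical average of $\psi=e\cdot(\phi-\av\phi)$. For $|x|\le c$ the model $g+xe$ is in $\mathcal M'$, where $\chi\le CI$ by \eqref{eq:Direct}. Hence $\log\av{e^{x\psi}}\le Cx^2$ for such $x$. By Chernoff's bound, $\mathbb Ev_\mu^4\le C/T^2$, and $\|v\|_\infty\le C\sqrt{(\log N)/T}$ with high probability. On this event the segment from $g$ to $g+v$ lies in $\mathcal M'$. At each of its points, \eqref{eq:Direct} and the symmetry of $\kappa$ give
\[
\sum_\mu\Big(\sum_{\nu,\rho}\kappa_{\mu\nu\rho}v_\nu v_\rho\Big)^2\le C\sum_{\mu,\nu,\rho}|\kappa_{\mu\nu\rho}|v_\nu^2v_\rho^2\le C\sum_\nu v_\nu^4 .
\]
By Taylor's formula, $\|\av\phi_{g+v}-\bar\phi\|_2\le C\sqrt N/T$ with high probability. Lemma \ref{lem:Convex}, applied at $g+v$, gives $\|g^\star-g-v\|_2\le C\sqrt N/T$. This proves (b).

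\subsection{Above the threshold: lower bound}
For $N$ free spins, standard lower bounds on binomial tails give
\beq\label{eq:Free}
\err(N,T)\ge c\min\big(1,\sqrt{(\log N)/T}\big)\ge c'T^{-1/2}.
\eeq
Now take the model of section \ref{sec:NonLocal}, with $n\le cT$. With high probability lemma \ref{lem:Bridge} applies with $\eta=Cn/T$, and $J^B_{oo'}(\bar\phi)=\beta_0+O(T^{-1/2})$.

The variables $U_k,U'_k$ are empirical averages of bounded functions $A_k,A'_k$ of the configuration. By \eqref{eq:Channel}, these functions have mean zero given the spins outside the interior of channel $k$. Inverting $\Sigma_k$ gives
\[
\av{A_kA'_k}=(\gamma,0)\cdot\Sigma_k^{-1}(0,\gamma)=-\frac{\rho_k\theta^2}{1-\rho_k^2\theta^2}.
\]
Expand $\sum_k\alpha_k^2U_kU'_k$ as a double sum over samples. The terms with equal samples form $T$ independent variables of size $O(n/T^2)$, and their total variance is $O(n^2/T^3)$. The remaining terms have mean zero. For each $k$ their sum has variance $O(T^{-2})$, and these sums are uncorrelated for different $k$ because the conditional means vanish. The whole variance is thus $O(n^2/T^3+n/T^2)=O(1/T)$. With probability at least $0.9$, therefore,
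\beq\label{eq:Bias}
J^\star_{oo'}-\beta_0=\frac1T\sum_{k\in P}\frac{t_0\theta^2\alpha_k^4}{1-t_0^2\theta^2\alpha_k^4}+O\big((n/T)^{3/2}+T^{-1/2}\big).
\eeq
The sum over $P$ is at least $cn$. Let $n$ be the largest even integer not exceeding $c_1\min(N,T)$, with $c_1$ small. Then
\[
\err(N,T)\ge c\min(1,N/T)-CT^{-1/2}.
\]
This inequality is trivial if $n$ is too small for lemma \ref{lem:Core}. By \eqref{eq:Free} the last term can be absorbed in the left side. Together with \eqref{eq:Free}, this proves both lower bounds in (c).

\subsection{Above the threshold: upper bound}
This argument holds at every temperature. Put $\eta=N/T\le1/(C\log N)$. Each $v_\mu$ is an average of centered variables of size $O(\sqrt N)$ and variance $O(1)$. Bernstein's inequality gives $\|v\|_\infty\le C(\sqrt{(\log N)/T}+\eta)$ with high probability. It remains to show that $\|g^\star-g-v\|_2\le C\eta$.

Let $F(s)=v\cdot(\phi(s)-\av\phi)$. For fixed $s$ this is an average of $T$ centered variables whose size and variance are both $O(N)$, by lemma \ref{lem:Convex}. Hence
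\beq\label{eq:Bern}
\mathbb P(|F(s)|>x)\le2e^{-c\min(x,x^2)/\eta}.
\eeq
Put $F_>=F\,1_{|F|>1/4}$ and $\tilde F=F-F_>+\av{F_>}$. Since $\av F=0$, one has $\av{\tilde F}=0$ and $|\tilde F|\le1/2$. So $q=(1+\tilde F)p_g$ is a probability measure, and the mean of $\phi$ under $q$ is $\bar\phi-\Cov(\phi,F_>)$. By \eqref{eq:Bern},
\[
\mathbb E\|\Cov(\phi,F_>)\|_2\le C\sqrt Ne^{-c/\eta}\le C\eta .
\]
By lemma \ref{lem:Convex}, with high probability $g^\star$ and the solution $\tilde g$ for the averages of $q$ both exist, $\|\tilde g-g^\star\|_2\le C\eta$, and $\tilde g$ and $g+v$ lie within distance one of $g$.

As $q$ and $p_{\tilde g}$ have the same averages, $D(q\|p_{g+v})=D(q\|p_{\tilde g})+D(p_{\tilde g}\|p_{g+v})$. Therefore
\[
c\,\|\tilde g-g-v\|_2^2\le D(q\|p_{g+v})\le\big\langle(1+\tilde F-e^F)^2e^{-F}\big\rangle .
\]
The last step uses $\log\av{e^F}\le\av{e^F}-1$ and $x\log(x/y)-x+y\le(x-y)^2/y$. Finally,
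\[
|1+\tilde F-e^F|\le F^2e^{|F|}+4F^2+4\av{F^2}.
\]
By \eqref{eq:Bern}, the upper bound on $D(q\|p_{g+v})$ then has expectation $O(\eta^2)$. Markov's inequality completes the proof of theorem \ref{thm:Sample}. \qed

\section{Conclusions\label{sec:Concl}}
The locality found in \cite{Mas} for factorizable models survives in exponential form up to the tree uniqueness threshold, provided the degree bound or the girth is large enough. Beyond the threshold it fails for every degree and girth, and exact moment matching can then need exponentially more samples than a local estimator. This failure is a worst-case statement about the unregularized solution. It occurs with zero fields, with a known graph, and with all true interactions of the same absolute value.

I have not proved a bound on $\Lambda(N)$ uniform in $N$ for the finitely many pairs with $\Delta+\ell<K(\lambda)$. For those, only theorems \ref{thm:Main}(b) and \ref{thm:Sample}(b) are established. The critical case $\lambda=1$ is also left open.

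\appendix
\section{Estimates on the cavity fields\label{app:Cavity}}
This appendix proves lemma \ref{lem:Cavity}. Constants depend only on $\lambda$. Since $t<1/2$, one has $\beta\le2t$.

Applying \eqref{eq:Weitz} repeatedly computes $u^\tau_{j\to i}$ on the finite tree of self-avoiding walks which start at $j$ and avoid $i$. At a walk ending at $k$, the field is $h_k$ plus at most $\Delta-1$ terms, one for each neighbor $l$ of $k$ other than the preceding vertex (which is $i$ at the root). If $l$ has already been removed, the term is $\pm J_{kl}$, with a sign independent of $g$. Otherwise it is $f(J_{kl},u)$, where $u$ is the field of the child. The choice of $\tau$ affects only the signs of the terms $\pm J_{ki}$.

From $f(J,u)=\frac12\int_{-J}^J\tanh(u+x)\,dx$ one gets $|\partial_uf|\le t$. All other derivatives of $f$ of order at most three, taken with $\partial_u$ and $t\partial_J$, are $O(t)$. By the chain rule,
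\[
|f(J,u)|_1\le t|u|_1+Ct,\qquad|f(J,u)|_2\le t|u|_2+Ct(1+|u|_1)^2 .
\]
Also $|J|_1=t$ and $|J|_2=0$. Since $(\Delta-1)t=\lambda<1$, induction from the leaves bounds first $|u|_1$ and then $|u|_2$ by a constant. The first induction also works with the weights $e^{a_0d(k,\mu)}$, provided $\lambda e^{2a_0}<1$, because they change by at most a factor $e^{2a_0}$ from one level to the next. One more step, with $\Delta t\le3/2$, treats $u_i$. This proves \eqref{eq:CavBound}.

For two fields $u,u'$ obeying these bounds, put $d_k=|u-u'|_k$ and $\delta f=f(J,u)-f(J,u')$. Subtracting the chain rule formulas gives
\[
|\delta f|_0\le td_0,\qquad|\delta f|_1\le td_1+Ctd_0,\qquad|\delta f|_2\le td_2+Ct(d_0+d_1).
\]
Let $[F]=|F|_0+r|F|_1+r^2|F|_2$ with $0<r\le1$. Then $[\delta f]\le t(1+2Cr)[u-u']$. Choose $r$ so that $\lambda(1+2Cr)\le\sqrt\lambda$.

Changing $\tau$ alters at most one term $\pm J_{ki}$ at each node, by an amount $[2J_{ki}]\le Ct$. Such a node has depth at least $\ell-2$, because its walk closes a cycle through $i$. There are at most $(\Delta-1)^n$ nodes at depth $n$. Hence
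\[
[u^\tau_{j\to i}-u^{\tau'}_{j\to i}]\le Ct\sum_{n\ge\ell-2}\lambda^{n/2},
\]
which proves \eqref{eq:CavDiff}. \qed

\section{An ordered graph with spare degree\label{app:Core}}
The proof of lemma \ref{lem:Core} uses three known facts.
\begin{itemize}
\item For large even $n$, a uniformly random $\Delta$-regular graph on $n$ vertices has girth at least $\ell$ with probability bounded away from zero \cite{Bol}.
\item Bond percolation on this random graph, with a fixed parameter larger than $1/(\Delta-1)$, has a component of size at least $cn$ with probability tending to one \cite{Goe,Pit}.
\item In the zero-field ferromagnet with interaction $\beta_0$ on any finite graph, $\av{s_xs_y}$ is at least the probability that $x$ and $y$ are connected in bond percolation with parameter $\tanh\beta_0$. This follows from the random-cluster representation and its comparison with percolation \cite{Gri}.
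\end{itemize}

Choose $\delta>0$ with $(1-\delta)t_0(\Delta-1)>1$. By the first two facts, there is a $\Delta$-regular graph of girth at least $\ell$ on which percolation with parameter $(1-\delta)t_0$ satisfies $\sum_{x\ne y}\mathbb P(x\leftrightarrow y)\ge cn^2$. Generate this percolation in two steps. First delete each edge with probability $\delta$, obtaining a graph $H$. Then keep each edge of $H$ with probability $t_0$. Call a vertex \emph{spare} if its degree in $H$ is less than $\Delta$.

A simple path from $x$ to $y$ leaves unused some edge at $x$ and some edge at $y$. By a union bound, there are edges $e\ni x$ and $e'\ni y$ such that $x$ and $y$ are connected without them with probability at least $\Delta^{-2}\mathbb P(x\leftrightarrow y)$. Independently of this event, $e$ and $e'$ are both deleted with probability at least $\delta^2$. So the expected number of connected pairs of spare vertices is at least $cn^2$.

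By the third fact, there are a realization of $H$ and a spare vertex $o$ for which the sum of $\av{s_os_k}_H$ over the spare vertices $k\ne o$ is at least $cn$. Each term is at most one, so at least $cn/2$ of them are at least $c/2$. The corresponding vertices form $P$. \qed

\end{document}
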